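# Positive and Unlabeled Data with Selection Bias: Polynomial-Time Estimation for Sub-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double exponential tilting model handles positive and unlabeled data whose labeled positives are a biased sample. Its theory concerns the global maximizer of a nonconcave empirical likelihood, which existing algorithms are not known to find. We give a randomized polynomial-time algorithm that finds this maximizer, over a bounded parameter set, for every sub-Gaussian source distribution with well-conditioned covariance. We assume bounded tilts, identifiability with a fixed margin, and a sample size that is a large enough polynomial in the dimension. The source is unknown and may be discrete, truncated, or multimodal, and any fixed number of mixture components is allowed. Without identifiability, the algorithm still maximizes the likelihood to any fixed accuracy. The degree of the polynomial depends on the constants in these assumptions and is very large. Without the tail condition, estimating the mixture proportion is NP-hard even when it is stably identified. The main tool is a geometric theorem: for a well-conditioned sub-Gaussian vector, the linear functions of bounded slope lying below a function of bounded second moment can be covered, at any fixed scale, by polynomially many balls.

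## 1 Introduction

### 1.1 Positive and Unlabeled Data

Positive and unlabeled (PU) data pair a sample of confirmed positives with a sample whose labels are hidden. A case-control study with undiagnosed patients among the controls is the standard example. Diagnosed patients tend to have clearer symptoms than undiagnosed ones, so the two groups of positives need not share a distribution. Liu et al. (2024) call this the different distributions (DD) setting, as opposed to the common distributions (CD) setting. Their double exponential tilting model (DETM) allows inference and classification under DD without a known mixture proportion or separable classes.

### 1.2 Notation and Motivations

Let $x_1,\dots,x_n\sim P$ be the source sample and let $x_{n+1},\dots,x_N\sim Q$ be an independent target sample, both in $\mathbb R^p$ with $p\ge2$. Put $m=N-n$ and treat $c=m/N\in(0,1)$ as a constant. The distribution $P$ is unknown, and $r=dQ/dP$ equals $r_{\theta^o}$, where

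$$
r_\theta(x)=\sum_{k=1}^K e^{u_k(x;\theta)},\qquad u_k(x;\theta)=a_k+x^{\rm T}\beta_k,\qquad \theta_k=(a_k,\beta_k). \tag{1}
$$

Class $k$ has proportion $\pi_k(\theta)=E_Pe^{u_k}$ and posterior probability $\phi_k(x;\theta)=e^{u_k}/r_\theta$. The DETM is the case $K=2$, with the log proportions absorbed into the intercepts.

The limit theorems of Liu et al. describe the maximum empirical likelihood estimator (MELE), which is a global maximizer. Their EM algorithm is a local method, and they advise restarting it from several initial values. A grid of initial values has size exponential in $p$, so it is unclear whether the estimator can be computed at all when $p$ is large.

The difficulty comes from the second tilt. Under CD we have $\beta_1=0$, and for given $\pi_1$ the function $u_2$ minimizes the convex criterion $E_Pe^u+\pi_1E_Pu-E_Qu$ over affine $u$. Only a one-dimensional search remains. Under DD, two $p$-dimensional slopes must be separated from each other.

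### 1.3 Related Work and Challenges

Later tilting models for PU data are also fitted by EM-type algorithms (Sang et al., 2025; Li et al., 2026). The guarantees of Song and Raskutti (2020) assume CD and a known proportion.

Polynomial-time mixture learning usually relies on a known component family, such as Gaussians (Moitra and Valiant, 2010; Belkin and Sinha, 2010) or product distributions (Feldman et al., 2008). Sood and Shah (2026) study mixtures with varying linear terms and a shared baseline of pairwise parametric form. Nagarajan and Panageas (2020) analyze EM for two truncated Gaussians. The closest result for arbitrary sub-Gaussian distributions is that of Diakonikolas et al. (2025), who cluster mixtures with well-separated means. The components in (1) overlap, so they cannot be clustered.

Polynomial regression can learn functions of a few linear forms under sub-Gaussian designs (Chandrasekaran et al., 2024), and it estimates $r$. This is not enough, because the proportions and the classifier depend on the individual terms of $r$. Under a Gaussian design, relevant directions can be read from the fitted polynomial (Diakonikolas et al., 2021). Under a general design, very different polynomials may agree on the support of $P$. To our knowledge, no polynomial-time algorithm was known for (1) with an unknown sub-Gaussian source, even for $K=2$.

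### 1.4 Our Contributions and Overview

- We show that estimating the mixture proportion in the DETM is NP-hard for general sources (Theorem 1).
- We prove a polynomial covering bound for the linear functions lying below a given function of a well-conditioned sub-Gaussian vector (Theorem 2).
- For every such source and bounded tilts, we find a polynomial-size list that contains the true parameter to any fixed accuracy, using polynomial time and sample size. No identifiability is needed (Theorem 3).
- Under a fixed identifiability margin, we compute the MELE over a bounded parameter set. It estimates the slopes, proportions, and posterior probabilities at the rate $\sqrt{p/N}$ (Theorem 4).

Section 2 gives the conditions and the two structural results. Section 3 describes the algorithm, Section 4 states its guarantees, and Section 5 concludes. Complete proofs follow in the supplementary materials.

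## 2 Model

### 2.1 Domination is the Key

Each term of (1) is at most their sum. Hence

$$
u_k(x;\theta^o)\le\log r(x)\le r(x)\qquad\text{for all }x\text{ and }k. \tag{2}
$$

This is a tilted form of the inequality $\pi_1P\le Q$, which underlies mixture proportion estimation under CD (Blanchard et al., 2010). Since $r$ can be estimated, (2) suggests listing the affine functions that lie below $r$ and letting the likelihood choose among them. The plan requires a list that is short and can be found quickly.

### 2.2 Computational Problem

For general sources, no efficient method can succeed.

**Theorem 1 (Hardness).** *There are a constant $\epsilon_0>0$ and a family of models (1), with $K=2$ and finite support, that has the following properties.*

*(a) The source has mean zero and covariance between $I$ and $2I$, and $|u_k(x;\theta^o)|\le3$ on its support.*

*(b) Every $\theta$ with $E_P|r_\theta-r|\le\epsilon_0$ satisfies $|\min_k\pi_k(\theta)-\min_k\pi_k(\theta^o)|\le0.01$.*

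*(c) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm estimates $\min_k\pi_k(\theta^o)$ within $0.05$, with probability $2/3$, on every member of the family. This holds even if it is given the probability tables of $P$ and $Q$.*

The difficulty is thus not due to poor overlap, label switching, or sampling error.

### 2.3 Sub-Gaussian Sources

Let $|\cdot|$ denote the Euclidean norm of a vector or tensor and $\|\cdot\|$ the spectral norm of a matrix. Fix $L,B\ge1$.

**Condition 1.** For $X\sim P$ with mean $\mu$, we have $|\mu|\le L$, $\operatorname{Cov}(X)\succeq I$, and $Ee^{v^{\rm T}(X-\mu)}\le e^{L^2|v|^2/2}$ for all $v$.

**Condition 2.** We have $|\theta_k^o|\le B$ for every $k$.

**Remark 1.** After rescaling, Condition 1 covers independent bounded features with variances bounded below, Gaussians truncated to an arbitrary set of fixed probability, and mixtures of such laws with bounded means. It requires neither a density nor independence. Condition 2 quantifies the overlap between source and target. The models in Theorem 1 meet every requirement except the bound on the moment generating function.

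**Theorem 2 (Covering).** *Assume Condition 1 and let $R,\eta>0$. There is $C=C(L,R,\eta)$ such that, whenever $Ef(X)^2\le R^2$, the set*

$$
\{w:\ |w|\le1,\ w^{\rm T}X\le f(X)\text{ almost surely}\}
$$

*is covered by $p^C$ Euclidean balls of radius $\eta$.*

**Remark 2.** Take $f=1$. For independent random signs, the set is the $\ell_1$ ball, so polynomial growth is necessary. For $X$ uniform on the points $\pm\sqrt p\,e_i$, it is a cube that needs exponentially many balls, so the tail condition cannot be dropped.

Theorem 2 is a minoration of Sudakov type: the maximum of superpolynomially many separated linear forms cannot stay bounded. Such inequalities are classical for Gaussian and Rademacher vectors; see Latała (2014) for these and for log-concave vectors. Here the conclusion follows from an upper bound on tails and a lower bound on covariance.

## 3 Parameter Estimation

### 3.1 Empirical Likelihood Method

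Let $\Theta=\{\theta:\max_k|\theta_k|\le B+1\}$. In the parametrization (1), the MELE over $\Theta$ maximizes

$$
\sum_{i\le N}\log p_i+\sum_{i>n}\log r_\theta(x_i)\quad\text{subject to}\quad p_i\ge0,\quad \sum_ip_i=\sum_ip_ir_\theta(x_i)=1.
$$

We use the familiar logistic form of this criterion (Qin and Zhang, 1997),

$$
\ell(\theta)=\frac1N\Big[\sum_{i>n}\log r_\theta(x_i)-\sum_{i\le N}\log\{1-c+c\,r_\theta(x_i)\}\Big].
$$

The constraints imply $\sum_ip_i\{n+mr_\theta(x_i)\}=N$. By the arithmetic-geometric mean inequality, the log empirical likelihood is at most $N\ell(\theta)-N\log N$, with equality when $p_i=1/\{n+mr_\theta(x_i)\}$. These weights are feasible at any stationary point of $\ell$. Thus a maximizer of $\ell$ over $\Theta$ that lies in the interior is the MELE $\hat\theta$. The score equations for the intercepts give $\hat\pi_k=m^{-1}\sum_{i>n}\phi_k(x_i;\hat\theta)$.

### 3.2 Gaussian Coupling Algorithm

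The idea is to couple $X$ with a standard Gaussian vector $G$ so that $E(XG^{\rm T})$ is a fixed positive multiple of $I$. We then test (2) against a nonnegative weight that makes $v^{\rm T}G$ large. If $v^{\rm T}\beta_k$ is bounded away from zero, the linear Hermite term on the left of (2) becomes large. Either $r$ or a nonlinear Hermite term of $X$ must offset it, and each case reveals a vector correlated with $v$. Only low-order moments of the coupling are used, so a semidefinite program can supply a substitute for it.

Let $H_j$ be the orthonormal Hermite polynomials. Let $h_j(g)$ be the symmetric Hermite tensors, which satisfy $\langle h_j(g),v^{\otimes j}\rangle=H_j(v^{\rm T}g)$ for unit $v$. For an array $A=(A_b)$ of $p\times p$ matrices, write $A[y]=\sum_by_bA_b$. Call $A$ *$\sigma$-balanced* if

$$
\sum_bA_bA_b^{\rm T}\preceq\sigma^2I\qquad\text{and}\qquad\sum_bA_b^{\rm T}A_b\preceq\sigma^2I.
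$$

Fix an accuracy $\eta\in(0,1)$. Conditions 1 and 2 give $R=R(K,B,L)$ with $(E_Pr^2)^{1/2}+2\le R$ and $|E_Pu_k(X;\theta^o)|+1\le R$. Set

$$
\lambda=\frac1{4L^2},\qquad d=\Big\lceil\frac{(2R+2)^2}{\lambda^2\eta^2}\Big\rceil. \tag{3}
$$

Let $D\ge2d$ be an even constant, and put $W=3K(B\sqrt{p+1})^D$ and $\zeta=9^{-d}/(100W^2)$. The constant $D$ and the constants $t,C_1,C_2$ below are chosen in the proofs.

**Step 1. Fit the density ratio.** Following Kanamori et al. (2009), let $\hat r$ minimize

$$
\frac1n\sum_{i\le n}f(x_i)^2-\frac2m\sum_{i>n}f(x_i)
$$

over polynomials $f$ of degree at most $D$ whose absolute coefficients sum to at most $W$.

**Step 2. Fit the coupling.** Find a linear functional $\tilde E$ on polynomials in $(x,g)$ of degree at most $2D$, and arrays $A^{(j)}$ indexed by $b\in\{1,\dots,p\}^{j-1}$ for $2\le j\le2d$, such that:

1. $\tilde E1=1$, and $\tilde Ef^2\ge0$ whenever $\deg f\le D$.
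2. The moments of $g$ are standard Gaussian, and each moment of $x$ is within $\zeta$ of the corresponding source sample moment.
3. $\tilde E(xg^{\rm T})=\lambda I$.
4. Each $A^{(j)}$ is $jL$-balanced, and for all $w,v$,

$$
w^{\rm T}A^{(j)}[v^{\otimes(j-1)}]v=\tilde E\{w^{\rm T}x\,\langle h_j(g),v^{\otimes j}\rangle\}. \tag{4}
$$

This is a moment relaxation in the sense of Lasserre (2001), and it is a semidefinite program of polynomial size. Put $F_j=\tilde E\{\hat r(x)h_j(g)\}$ for $1\le j\le2d$.

**Step 3. Draw a direction.** Choose uniformly among $F_1,\dots,F_{2d},A^{(2)},\dots,A^{(2d)}$, and form a tensor $Y$ as follows.

- If $F_j$ is chosen, let $Y=F_j$.
- If $A^{(j)}$ is chosen, draw a standard Gaussian array $y$. Let $(a,a')$ be a leading pair of unit singular vectors of $A^{(j)}[y]$, and let $Y_b=a^{\rm T}A_b^{(j)}a'$.

Unfold $Y$ into a matrix $\bar Y$ with $p$ rows. Return a uniformly chosen member $z$ of an orthonormal eigenbasis of $\bar Y\bar Y^{\rm T}$.

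**Step 4. Build the list.** Draw $t$ independent directions and let $V$ be their span. Add to the list an $\eta$-net of $\{\theta\in\Theta:\beta_1,\dots,\beta_K\in V\}$, which has constant size. Repeat this $\lceil5p^{C_1}\rceil$ times. Let $\tilde\theta$ maximize $\ell$ over the list.

**Step 5. Refine.** Run gradient ascent on $\ell$ from $\tilde\theta$ with step size $1/C_2$.

We count arithmetic operations and describe the convex programs and matrix decompositions as exact. Their variables, and the coefficients of all polynomials used in the analysis, are polynomially bounded. An inverse-polynomial tolerance therefore suffices, and it is attainable in polynomial time (Grötschel et al., 1988).

## 4 Theoretical Results

### 4.1 Global Optimization

The first guarantee makes no identifiability assumption.

**Theorem 3.** *Assume Conditions 1 and 2. There are $C_0=C_0(K,B,L,c)$ and $C=C(K,B,L,c,\eta)$ such that, if $N\ge p^C$, Steps 1–4 take at most $Np^C$ operations, and with probability at least $0.95$:*

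*(a) the list has at most $p^C$ elements, one of which is within $(\sqrt K+1)\eta$ of $\theta^o$;*

*(b) $\ell(\tilde\theta)\ge\max_\Theta\ell-C_0\eta$ and $(E_P|r_{\tilde\theta}-r|)^2\le C_0\eta$.*

In particular, the stable identification in Theorem 1(b) does lead to a polynomial-time estimate of the proportion when the source is sub-Gaussian.

### 4.2 The MELE and the Bayes Classifier

Let $M(\theta)=E\ell(\theta)$. Let $\operatorname{dist}(\theta,\theta^o)$ be the Euclidean distance minimized over relabelings of the components.

**Condition 3.** For some $\kappa>0$ and all $\theta\in\Theta$, we have $M(\theta^o)-M(\theta)\ge\kappa\operatorname{dist}(\theta,\theta^o)^2$.

For a single model, this says that the parameter is identifiable in $\Theta$ and the information matrix is nonsingular. The following sufficient condition makes $\kappa$ free of the dimension.

**Proposition 1.** *Assume Conditions 1 and 2 and $p\ge2K$. Suppose that the true slopes are at least $\Delta>0$ apart, and that every $2K$-dimensional orthogonal projection of $P$ has density at most $H$. Then Condition 3 holds with $\kappa=\kappa(K,B,L,c,\Delta,H)$.*

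**Theorem 4.** *Assume Conditions 1–3. There are $\eta$ and $C$, depending only on $(K,B,L,c,\kappa)$, such that if $N\ge p^C$, the following hold with probability at least $0.9$, up to relabeling.*

*(a) The MELE $\hat\theta$ over $\Theta$ is unique. For every $\epsilon\in(0,1/2)$, the algorithm comes within $\epsilon$ of it in at most $Np^C\log(1/\epsilon)$ operations.*

*(b) For every $k$,*

$$
|\hat\theta-\theta^o|+|\hat\pi_k-\pi_k(\theta^o)|+\int|\phi_k(x;\hat\theta)-\phi_k(x;\theta^o)|\,dQ(x)\le C\sqrt{p/N}.
$$

**Remark 3.** Let $P$ be a standard Gaussian restricted to an unknown measurable set of fixed positive probability. Then $Q$ is a Gaussian location mixture restricted to the same set. Proposition 1 and Theorem 4 recover its bounded means at any fixed separation, given the reference sample from $P$. The truncation set may be arbitrarily complex and is never estimated.

## 5 Concluding Remarks

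For sub-Gaussian sources, bounded tilts, and a fixed identifiability margin, the DETM can be fitted globally in polynomial time. For general sources, even its mixture proportion is intractable. As in Liu et al. (2024), outside information is still needed to decide which component is the positive class.

The algorithm is not a practical replacement for EM. The exponent in our proof grows exponentially in $\eta^{-2}$, and we report no numerical study. It remains open whether the exponent can be made to depend on $K$ alone, how many observations an efficient algorithm needs, and whether sub-exponential tails suffice.

## Supplementary Materials

Constants never depend on $p$ or $N$. Since $p\ge2$, constant factors can be absorbed into powers of $p$.

### S1 Proof of Theorem 1

We use the PCP theorem (Arora et al., 1998) in the following form. For some $\epsilon_1>0$, there is a polynomial-time map from formulas to CNF formulas with three distinct variables per clause. It preserves satisfiability, and if the input is unsatisfiable, every assignment violates at least a fraction $\epsilon_1$ of the output clauses.

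*Construction.* Take formulas $\varphi_0,\varphi_1$ of which exactly one, $\varphi_b$, is satisfiable. Apply the map to both, using disjoint variables, and repeat clauses to make their numbers equal. Add a new literal $z$ to each clause coming from $\varphi_0$, and add $\neg z$ to each clause coming from $\varphi_1$. The combined formula is satisfiable. Any assignment that violates less than a fraction $\epsilon_1/2$ of its clauses has $z=b$.

Use one coordinate for each variable that occurs, a reference coordinate $0$, and two slack coordinates for each clause $J$. A sign vector $s$ makes variable $i$ true when $s_i=s_0$. Put

$$
x_J=\sum_{\text{literals of }J}\pm e_i-e_{J,1}-2e_{J,2}-e_0,
$$

with a minus sign for each negated literal. The slack signs can be chosen to give $s^{\rm T}x_J=0$ exactly when $J$ is satisfied.

Associate with $J$ a list of 37 points, counted with repetition: the points $\pm x_J$, and the points $je_i$ for $j=-2,\dots,2$ and each of the seven coordinates $i$ of $x_J$. The source puts mass $1/4$ on each of $e_0$ and $e_z$. With the remaining probability, it picks a uniform clause and a uniform entry of its list. Define

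$$
r(je_i)=\nu(2^j+2^{-j})/2,\qquad r(\pm x_J)=\nu,
$$

where $\nu\in[16/27,1]$ makes $E_Pr=1$. Both probability tables are rational and can be computed without a satisfying assignment.

Let $s$ satisfy $s^{\rm T}x_J=0$ for every $J$. On the support, $r(x)=\frac\nu2(2^{s^{\rm T}x}+2^{-s^{\rm T}x})$. Thus (1) holds with $|u_k|\le\log13.5<3$. Each clause list is symmetric about zero, so

$$
\pi_1-\pi_2=\frac{3\nu}{16}(s_0+s_z). \tag{5}
$$

Hence $\min_k\pi_k$ equals $1/2$ if $b=0$ and is at most $1/2-1/9$ if $b=1$. The covariance of $P$ is nonsingular, so a rational affine change of coordinates, computable in polynomial time, gives (a). It does not affect (b) or (c).

*Proof of (b).* Suppose $E_P|r_\theta-r|\le\epsilon_0$. Call a clause good if $|r_\theta-r|\le\sqrt{\epsilon_0}$ throughout its list. At most a fraction $74\sqrt{\epsilon_0}$ of clauses are not good. Below, $o(1)$ is uniform over the family as $\epsilon_0\to0$.

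Let $i$ be a coordinate of a good clause. The values $r_\theta(je_i)$ for $j=-1,0,1,2$ are the moments of orders $0$ to $3$ of the measure with masses $e^{a_k-\beta_{ki}}$ at the points $e^{\beta_{ki}}$. These moments determine a two-atom measure, continuously wherever its variance is positive. Therefore, for some sign $s_i$,

$$
a_k=\log(\nu/2)+o(1),\qquad(\beta_{1i},\beta_{2i})=(s_i,-s_i)\log2+o(1).
$$

The value at $x_J$ now forces the integer $s^{\rm T}x_J$ to vanish for every good clause. For small $\epsilon_0$, the assignment $s$ consequently has $z=b$. The other clauses contribute $o(1)$ to $\pi_k(\theta)$, because $e^{u_k}\le r+|r_\theta-r|$. So (5) and $\pi_1+\pi_2=1$ hold for $\theta$ up to $o(1)$, which proves (b).

*Proof of (c).* An estimate within $0.05$ determines $b$, and repetition makes the error probability exponentially small. We apply the self-reduction argument of Selman (1979). Given a satisfiable formula, run the algorithm, with its polynomial time limit, on the two restrictions obtained by fixing one variable. If only one is satisfiable, the algorithm selects it. If both are, either answer is acceptable. Continuing produces a satisfying assignment, which can be checked. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

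### S2 Three Lemmas

Condition 1 and the variational formula for relative entropy give, for any law $P'$ with mean $\mu'$,

$$
v^{\rm T}(\mu'-\mu)\le\mathrm{KL}(P'\|P)+L^2|v|^2/2.
$$

Take $v=(\mu'-\mu)/L^2$ and average over conditional laws. For any random element $Z$, with $\mathcal I$ denoting mutual information, we obtain the standard inequality

$$
E|E(X\mid Z)-\mu|^2\le2L^2\,\mathcal I(X;Z). \tag{6}
$$

Representing sub-Gaussian variables through Gaussian ones goes back to Talagrand's comparison theorem. See Pisier (2017), who combines this with Hermite expansions, and van Handel (2025). The weak form needed here has a direct proof.

**Lemma 1.** *Under Condition 1, there is a coupling of $X$ with $G\sim N(0,I)$ such that $E(XG^{\rm T})=\lambda I$ and, for every orthogonal projection $\Pi$,*

$$
E|E(X\mid\Pi G)-\mu|^2\le L^2\operatorname{rank}\Pi. \tag{7}
$$

*Proof.* Fix $\rho\succeq0$ with trace one, and work in an eigenbasis with $\rho_1\ge\dots\ge\rho_p$. Let $\vartheta=1/(\sqrt2L^2)$, and let $\xi_s=X_i$ for $s\in(i-1,i]$. Observe

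$$
U_s=\vartheta\int_0^s\xi_{s'}\,ds'+\mathsf B_s,
$$

where $\mathsf B$ is an independent Brownian motion. Let $\mathcal F_s$ be the filtration of $U$. By the innovation theorem (Liptser and Shiryaev, 2001, Chapter 7), the process

$$
U_s-\vartheta\int_0^sE(\xi_{s'}\mid\mathcal F_{s'})\,ds'
$$

is a Brownian motion. Its increments over unit intervals form a standard Gaussian vector $G'$. For $i\le l$,

$$
E(X_iG_i')=\vartheta\int_{i-1}^iE\operatorname{Var}(X_i\mid\mathcal F_s)\,ds\ge\vartheta E\operatorname{Var}(X_i\mid\mathcal F_l).
$$

The increments $U_i-U_{i-1}$ for $i\le l$ are sufficient for $X$, so $\mathcal I(X;\mathcal F_l)\le l\vartheta^2L^2/2$. By (6) and $\operatorname{Var}X_i\ge1$,

$$
\sum_{i\le l}E(X_iG_i')\ge\vartheta(l-l\vartheta^2L^4)=l\vartheta/2.
$$

Summation by parts gives $\operatorname{tr}\{\rho E(XG'^{\rm T})\}\ge\vartheta/2$.

As the coupling varies, the matrices $S=E(XG'^{\rm T})$ form a compact convex set. By the minimax theorem, a single coupling satisfies the last inequality for all $\rho$. For this coupling, $v^{\rm T}Sv\ge\vartheta|v|^2/2$ for all $v$, so $\|S^{-1}\|\le2/\vartheta$.

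Put $\Gamma=\lambda(S^{-1})^{\rm T}$, so that $\|\Gamma\|\le1/\sqrt2$. With $G''$ an independent standard Gaussian vector, define

$$
G=\Gamma G'+(I-\Gamma\Gamma^{\rm T})^{1/2}G''.
$$

Then $G\sim N(0,I)$ and $E(XG^{\rm T})=\lambda I$. The independent noise has covariance at least $I/2$, so

$$
\mathcal I(X;\Pi G)\le\mathcal I(G';\Pi G)\le\tfrac12\log2\cdot\operatorname{rank}\Pi.
$$

Now (6) gives (7). ∎

**Lemma 2.** *For this coupling and every $j\ge2$, there is a $jL$-balanced array satisfying (4) with $E$ in place of $\tilde E$.*

*Proof.* Let $T=E\{X\otimes h_j(G)\}$. Its entries $T(i_0;i_1,\dots,i_j)$ are symmetric in the last $j$ indices. In any orthonormal basis, Bessel's inequality and (7) give

$$
|w^{\rm T}T|^2\le L^2|w|^2,\qquad\sum_{i_0}\ \sum_{i_1,\dots,i_j\le l}T(i_0;i_1,\dots,i_j)^2\le L^2l. \tag{8}
$$

Let $\mathcal A$ be the set of arrays that satisfy (4) and $\sum_bA_bA_b^{\rm T}\preceq j^2L^2I$. It is compact and convex, and its definition is invariant under an orthogonal change of basis in all indices.

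Fix $\rho$ and its ordered eigenbasis as in Lemma 1. Define $\omega(i_1,\dots,i_j)=j/e$ if $i_1$ is the largest entry and occurs $e$ times, and let $\omega=0$ otherwise. Set

$$
(A_b)_{i_0i_1}=\omega(i_1,b)\,T(i_0;i_1,b).
$$

The average of $\omega$ over permutations of any tuple is one, so (4) holds. Since $0\le\omega\le j$, the first bound in (8) shows that $A\in\mathcal A$.

An entry with $i_1\le l$ vanishes unless all entries of $b$ are also at most $l$. The second bound in (8) therefore gives

$$
\sum_{i\le l}\Big(\sum_bA_b^{\rm T}A_b\Big)_{ii}\le j^2L^2l.
$$

Summation by parts yields $\operatorname{tr}(\rho\sum_bA_b^{\rm T}A_b)\le j^2L^2$. The left side is convex in $A$ and linear in $\rho$. By the minimax theorem, one $A\in\mathcal A$ satisfies this for every $\rho$, and that array is balanced. ∎

Next, let $q=(H_{d-1}+H_d)/\sqrt2$. The three-term recurrence and Gaussian hypercontractivity give, for $Z\sim N(0,1)$,

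$$
q^2=1+\sum_{j=1}^{2d}b_jH_j,\qquad b_1=\sqrt d,\qquad|b_j|\le\{Eq(Z)^4\}^{1/2}\le3^d. \tag{9}
$$

The proof of the following lemma uses Gaussian contractions as in Ma et al. (2016), and grows a subspace one direction at a time as in Chen et al. (2021).

**Lemma 3.** *Let $\tilde E$ be a linear functional with Gaussian moments in $g$ that satisfies items 3 and 4 of Step 2, with $d$ as in (3). Let $f$ be a function of $x$, and put $F_j=\tilde E\{fh_j(g)\}$. Let $u_k=a_k+x^{\rm T}\beta_k$, $k\le K$, have $|\beta_k|\le B$. Suppose that $|\tilde Ef|$, $|\tilde Eu_k|$, and $|F_j|$ are at most $R$, and that*

$$
\tilde E\{(f-u_k)\,q(v^{\rm T}g)^2\}\ge-1\qquad\text{for all }k\text{ and all unit }v. \tag{10}
$$

*Then there are $t,C_1$, depending only on $(K,B,L,R,\eta)$, with the following property. With probability at least $p^{-C_1}$, the span of $t$ independent draws from Step 3 is within $\eta$ of every $\beta_k$.*

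*Proof.* Fix a unit vector $v$ with $\beta_k^{\rm T}v\ge\eta$. We first show that one draw satisfies

$$
\Pr(|z^{\rm T}v|\ge\gamma)\ge p^{-C} \tag{11}
$$

for constants $\gamma>0$ and $C$.

Expand (10) using (9) and (4). This gives

$$
\sum_{j=1}^{2d}b_j\langle F_j,v^{\otimes j}\rangle-\sum_{j=2}^{2d}b_j\,\beta_k^{\rm T}A^{(j)}[v^{\otimes(j-1)}]v\ \ge\ \sqrt d\,\lambda\eta-2R-1\ \ge\ 1.
$$

Put $\delta=3^{-d}/(4d)$ and $\sigma=2dL$. For some $j$, either

$$
|\langle F_j,v^{\otimes j}\rangle|\ge\delta\qquad\text{or}\qquad\|A^{(j)}[v^{\otimes(j-1)}]\|\ge\delta/B.
$$

Step 3 chooses the corresponding object with probability at least $1/(4d)$.

In the first case, $Y=F_j$ has norm at most $R$, and $|\bar Y^{\rm T}v|\ge\delta$.

In the second case, write $A=A^{(j)}$ and $y_0=v^{\otimes(j-1)}$. For a standard Gaussian array $y'$, the matrix Gaussian series inequality (Tropp, 2015, Theorem 4.1.1) gives $E\|A[y']\|\le\sigma\sqrt{2\log(2p)}$. Hence, with probability at least $1/2$,

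$$
\|A[y']\|\le\omega_p:=2\sigma\sqrt{2\log(2p)}.
$$

Suppose for the moment that Step 3 uses $y=\tau y_0+y'$, with $\tau=4B\omega_p/\delta$. On the event just described,

$$
\tau\langle Y,y_0\rangle=\|A[y]\|-a^{\rm T}A[y']a'\ge\tau\delta/B-2\omega_p=\tau\delta/(2B).
$$

The likelihood ratio of $N(\tau y_0,I)$ to $N(0,I)$ has second moment $e^{\tau^2}$. By the Cauchy–Schwarz inequality, the event $\langle Y,y_0\rangle\ge\delta/(2B)$ has probability at least $e^{-\tau^2}/4$ under the actual law of $y$. This is an inverse polynomial, because $\tau^2=O(\log p)$. On this event $|\bar Y^{\rm T}v|\ge\delta/(2B)$. Also, $|Y|^2\le\sum_b|A_b^{\rm T}a|^2\le\sigma^2$.

In both cases, the eigenbasis $z_1,\dots,z_p$ of $\bar Y\bar Y^{\rm T}$ satisfies

$$
|\bar Y^{\rm T}v|^2\le|Y|^2\max_i(z_i^{\rm T}v)^2.
$$

The maximizing vector is returned with probability at least $1/p$. This proves (11) with $\gamma=\delta/\{2B\max(R,\sigma)\}$.

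Now let $V$ be the span of the draws made so far. Suppose the component $\beta_k^\perp$ of some $\beta_k$ orthogonal to $V$ has norm above $\eta$. Then $v=\beta_k^\perp/|\beta_k^\perp|$ satisfies $\beta_k^{\rm T}v>\eta$. By (11), with conditional probability at least $p^{-C}$, the next draw lowers $\sum_k|\beta_k^\perp|^2$ by at least $\gamma^2\eta^2$. This sum starts at no more than $KB^2$ and never increases. Take $t=\lceil KB^2/(\gamma\eta)^2\rceil$ and $C_1=Ct$. ∎

### S3 Proof of Theorem 2

We may assume $R\ge L$ and $\eta<1$. Let $\tilde E$ be expectation under the coupling of Lemma 1, and use the arrays of Lemma 2. Bessel's inequality gives $|F_j|\le R$. For any $w$ in the set of Theorem 2, the function $u_1=w^{\rm T}x$ satisfies (10), because the integrand is nonnegative.

Apply Lemma 3 with $K=B=1$, and choose a uniform point from an $\eta$-net of the unit ball of the resulting span. The law of this point does not depend on $w$, and the point is within $2\eta$ of $w$ with probability at least $p^{-C}$. These events are disjoint for vectors $w$ more than $4\eta$ apart. Any such packing therefore has at most $p^C$ elements, and a maximal packing is a cover. Replacing $\eta$ by $\eta/4$ finishes the proof. ∎

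### S4 Proof of Theorem 3

Write $u_k=u_k(\cdot\,;\theta^o)$, and let $\|\cdot\|_2$ denote the $L_2(P)$ norm.

*Polynomial approximation.* Let $e_D(s)=\sum_{i\le D}s^i/i!$ and $r_D=\sum_ke_D(u_k)$. Since $|e^s-e_D(s)|\le2^{-D}e^{3|s|}$, Conditions 1 and 2 give $\|r-r_D\|_2\le C2^{-D}$. Choose the even constant $D\ge2d$ so that

$$
\|r-r_D\|_2^2\le9^{-d}/10.
$$

The absolute coefficients of $r_D$ sum to at most $W$.

For even $D$, the polynomial $e_D$ is positive and convex, so $e_D(s)\ge1+s$. A nonnegative univariate polynomial is a sum of squares. Hence

$$
r_D-u_k=\{e_D(u_k)-u_k\}+\sum_{l\ne k}e_D(u_l) \tag{12}
$$

is a sum of squares of polynomials of degree at most $D/2$.

*Steps 1 and 2.* Each monomial of degree at most $2D$ has bounded variance under $P$. The same holds under $Q$ by the Cauchy–Schwarz inequality. If $N\ge p^C$, Chebyshev's inequality shows that, with probability at least $0.99$, all these sample moments are within $\zeta$ of their expectations. We work on this event. Lemmas 1 and 2 then show that Step 2 is feasible. Let $\tilde E$ be any solution.

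The criterion in Step 1 is uniformly within $3\zeta W^2$ of $\|f-r\|_2^2-\|r\|_2^2$. Thus

$$
\|\hat r-r\|_2^2\le\|r_D-r\|_2^2+6\zeta W^2.
$$

The moments of $x$ under $\tilde E$ are within $2\zeta$ of their true values. Consequently,

$$
\tilde E(\hat r-r_D)^2\le4\|r-r_D\|_2^2+20\zeta W^2\le0.6\cdot9^{-d},\qquad\tilde E\hat r^2\le R^2,\qquad|\tilde Eu_k|\le R.
$$

Positivity of $\tilde E$ implies the Cauchy–Schwarz inequality for polynomials of degree at most $D$. This gives $|\tilde E\hat r|\le R$. It also gives

$$
|F_j|^2=\tilde E\{\hat r\,\langle F_j,h_j(g)\rangle\}\le R|F_j|,
$$

so $|F_j|\le R$.

By (12) and $D/2+d\le D$, we have $\tilde E\{(r_D-u_k)q(v^{\rm T}g)^2\}\ge0$. Replacing $r_D$ by $\hat r$ changes this quantity by at most $(0.6\cdot9^{-d})^{1/2}3^d<1$, by (9). Thus (10) holds with $f=\hat r$.

*Proof of (a).* By Lemma 3, with probability at least $1-e^{-5}$, some repetition in Step 4 produces a subspace within $\eta$ of every true slope. Its net contains a point within $(\sqrt K+1)\eta$ of $\theta^o$. The list size and operation count are polynomial because $D$ and $t$ are constants.

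*Proof of (b).* Each summand of $\ell$ is a difference of log-sum-exp functions of $(u_1,\dots,u_K)$. Its derivatives of orders one to three in these arguments are bounded. Linear forms with unit coefficient vectors have bounded moments under $P$ and $Q$. Therefore $M$ is Lipschitz, and $\nabla^2M$ is bounded and Lipschitz in spectral norm, with constants free of $p$.

The summands and their second partial derivatives are Lipschitz in $\theta$ with envelope $C(1+|x|)^3$. Apply the bracketing bound for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) to each entry and each sample. It gives

$$
E\sup_\Theta\{|\ell-M|+\|\nabla^2\ell-\nabla^2M\|\}\le p^C/\sqrt N. \tag{13}
$$

Let $s_\theta=1-c+cr_\theta$ and $s=s_{\theta^o}$. The difference $M(\theta^o)-M(\theta)$ is the $P$-expectation of $s$ times the Bernoulli relative entropy of $cr/s$ with respect to $cr_\theta/s_\theta$. Pinsker's inequality and the Cauchy–Schwarz inequality give

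$$
M(\theta^o)-M(\theta)\ge2c^2(1-c)^2E_P\frac{(r-r_\theta)^2}{s\,s_\theta^2}\ge\frac{(E_P|r-r_\theta|)^2}{C}. \tag{14}
$$

The last step uses the fact that $E_P(s\,s_\theta^2)$ is bounded on $\Theta$.

By (13), we may enlarge the sample size exponent so that $\sup_\Theta|\ell-M|\le\eta$ with probability at least $0.99$. Part (a) and the Lipschitz property of $M$ then give

$$
\ell(\tilde\theta)\ge M(\theta^o)-C\eta,\qquad M(\tilde\theta)\ge M(\theta^o)-C\eta. \tag{15}
$$

Since $\theta^o$ maximizes $M$, (14) and (15) prove (b). ∎

### S5 Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* By (14), it suffices to bound

$$
E_P|r_\theta-r|\big/\operatorname{dist}(\theta,\theta^o)
$$

away from zero. Suppose that it tends to zero along a sequence of models and parameters. The $2K$ slopes lie in a subspace of dimension $2K$, so we may project and work in $\mathbb R^{2K}$. Along a subsequence, the parameters converge, and the projected source laws converge weakly to a law with density at most $H$.

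Along a further subsequence, $(r_\theta-r)/\operatorname{dist}(\theta,\theta^o)$ converges locally uniformly. If the limiting distance is positive, the limit is proportional to a difference of two distinct exponential sums. If the distance tends to zero, the limit is

$$
\sum_k(\dot a_k+x^{\rm T}\dot\beta_k)e^{u_k},\qquad|\dot\theta|=1.
$$

Exponentials with distinct slopes are linearly independent over the polynomials. In both cases, the limit is thus a nonzero analytic function. Its absolute value has positive expectation under the limiting law. This contradicts Fatou's lemma for weak convergence. ∎

*Proof of Theorem 4.* Condition 3 implies $-\nabla^2M(\theta^o)\succeq2\kappa I$. By the Lipschitz bound on $\nabla^2M$ and (13), there are constants $\varrho\le1$ and $C_2$ such that, with probability at least $0.99$,

$$
\kappa I\preceq-\nabla^2\ell(\theta)\preceq C_2I\qquad\text{whenever }|\theta-\theta^o|\le\varrho. \tag{16}
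$$

Choose $\eta$ to be a sufficiently small constant. Inequality (15) also holds for any maximizer $\hat\theta$ of $\ell$ over $\Theta$. Condition 3 therefore places both $\tilde\theta$ and $\hat\theta$ within $\varrho/4$ of $\theta^o$, after relabeling.

Thus $\hat\theta$ is interior, it is unique by (16), and it is the MELE by Section 3.1. On the ball of radius $\varrho/2$ about $\hat\theta$, (16) shows that a gradient step contracts the distance to $\hat\theta$ by the factor $1-\kappa/C_2$. This ball contains $\tilde\theta$, which proves (a).

Since $\nabla M(\theta^o)=0$, independence gives $E|\nabla\ell(\theta^o)|^2\le Cp/N$. By (16) and Markov's inequality, with probability at least $0.99$,

$$
|\hat\theta-\theta^o|\le|\nabla\ell(\theta^o)|/\kappa\le C\sqrt{p/N}.
$$

Finally,

$$
|\phi_k(x;\hat\theta)-\phi_k(x;\theta^o)|\le\sum_l|(\hat\theta_l-\theta_l^o)^{\rm T}(1,x)|.
$$

The second-moment matrix of $(1,x)$ has bounded spectral norm under $Q$. The same holds in the target sample on the moment event of Section S4. Integrating under $Q$ bounds the error of the posterior probabilities. Averaging over the target sample bounds the error of $\hat\pi_k$, since $m^{-1}\sum_{i>n}\phi_k(x_i;\theta^o)$ has mean $\pi_k(\theta^o)$ and variance at most $1/m$. A union bound completes the proof of (b). ∎
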